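# The Undecidability of Functional Completeness for Fragments of $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post's criterion decides whether a finite set of Boolean operators expresses all others, by testing it against five maximal clones. We ask the same question for concept constructors definable in the description logic $\mathcal{ALC}$, that is, for connectives of the modal logic K. We show that completeness is undecidable, even for a single constructor over one role, and that there are continuum many maximal clones. Both results hold for every normal modal logic contained in KTB or in a transitive logic of infinite depth, such as S4 or GL. This separates the decidable from the undecidable cases in the modal cube and among the decidable extensions of K4. For $\mathcal{ALC}$ itself, the problem stays undecidable if all Boolean operators are given, and also if definitions may use axioms.

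## 1 Introduction

Fragments of $\mathcal{ALC}$ are usually obtained by restricting the concept constructors. If only the Boolean operators are restricted, all fragments can be treated at once, because Post [13] determined all clones of Boolean functions. Following Lewis [7], this method has been used to classify concept satisfiability [4], satisfiability with axioms [9,10], and subsumption [8].

Many fragments do not arise in this way. Meier and Schneider [9] point out that their classification does not cover DL-Lite, whose quantifiers are unqualified. A framework that covers such logics has to admit constructors that mix Boolean operators and quantifiers, and it needs a counterpart of Post's lattice. The most basic part of Post's theory is the completeness criterion, which tells whether a set of operators gives a proper fragment at all.

Fragments generated by arbitrary definable connectives have been studied since the 1970s by Kuznetsov [6], Raţă and their school; see [2] for a recent survey. Their two central problems are *containment*, whether one fragment is included in another, and *completeness*, whether a fragment is the whole logic. Both are decidable for decidable locally tabular logics such as S5. Completeness is also decidable for intuitionistic logic [14], which is not locally tabular. For S4, Raţă proved that containment is undecidable [16] and that completeness cannot be tested in one finite algebra [15]. Neither result settles whether completeness is decidable, and we know of no earlier answer for K or S4.

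This paper gives the answer for these and many other logics. We show that completeness is

- undecidable, even for one constructor, in every logic contained in KTB or in a transitive logic of infinite depth;
- undecidable in $\mathcal{ALC}$ even if all Boolean operators are present, with or without the help of axioms;
- decidable in Grz if all Boolean operators are present.

The logics in the first item include K, KT, KB, K4, S4, GL and Grz. Each of them has continuum many maximal clones.

## 2 Preliminaries

**Description logic.** We fix one role $R$ and write $\Diamond,\Box$ for $\exists R,\forall R$. Concepts are called *formulas*, and atomic concepts are called *variables*. A TBox is a finite set of inclusions between formulas. The symbol $\oplus$ is exclusive or, and $\pm\varphi$ stands for the two formulas $\varphi$ and $\neg\varphi$. We put
$$\boxtimes\varphi=\varphi\wedge\Box\varphi\wedge\Box^2\varphi\wedge\Box^3\varphi\wedge\Box^4\varphi .$$

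**Modal logics.** A *logic* is a normal unimodal logic; see [3] for background. Equivalence in $\mathcal{ALC}$ is equivalence in K. The logics K4, S4, KTB and Grz are those of transitive relations, preorders, reflexive symmetric relations, and finite partial orders.

An *$L$-algebra* is a modal algebra validating $L$. Examples are the power set of a frame for $L$ and the algebra of definable subsets of the canonical model of $L$. Products and quotients of $L$-algebras are $L$-algebras, and quotients correspond to filters closed under $\Box$.

A *transitive* logic is one that contains K4. It has *infinite depth* if, for every $m$, its canonical frame has points $w_0,\dots,w_m$ with $w_{i+1}Rw_i$ but not $w_iRw_{i+1}$, for all $i<m$. The logics K4, S4, GL and Grz have infinite depth.

A logic is *locally tabular* if, over each finite set of variables, it has only finitely many inequivalent formulas. Transitive logics of finite depth are locally tabular [17,3], and so are all extensions of K5 [12]. The *modal cube* consists of the fifteen logics axiomatised by some of the axioms D, T, B, 4, 5. All of them are decidable, and each of the nine that do not contain 5 is contained in S4 or in KTB.

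**Constructors and clones.** A *constructor* is a formula $f(x_1,\dots,x_n)$, applied by substitution. For a set $B$ of constructors, the *$B$-formulas* are built from variables by applying members of $B$. A formula is *definable* from $B$ in $L$ if it is $L$-equivalent to a $B$-formula. The definable formulas form the *clone* generated by $B$.

The set $B$ is *complete* for $L$ if all formulas are definable, or equivalently if $x\wedge y$, $\neg x$ and $\Diamond x$ are. Since these three formulas suffice, Zorn's lemma puts every proper clone inside a *maximal* proper clone. We study the following problem.

> $\mathrm{COMP}(L)$: given a finite set $B$ of constructors, is $B$ complete for $L$?

**Undecidable problems.** A *machine* has a set of positive integers as states, a set of initial states, a set of final states, and a set of instructions $(s,\tau_1,\tau_2,d_1,d_2,s')$. Here $\tau_i\in\{0,+\}$ and $d_i\in\{-1,0,1\}$, with $d_i\ge0$ if $\tau_i=0$. The instruction leads from the configuration $(s,c_1,c_2)$ to $(s',c_1+d_1,c_2+d_2)$, provided each $c_i$ is zero or positive as $\tau_i$ prescribes.

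A configuration is *reachable* if some run leads to it from a configuration $(s,0,0)$ with $s$ initial. The machine *accepts* if a configuration with a final state is reachable. Acceptance is undecidable for finite machines [11]. It is also undecidable whether a finite set of tiles with horizontal and vertical matching relations tiles $\mathbb N^2$ [1].

**Auxiliary results.** The positive side of our classification is standard, and we include the short argument.

**Lemma 1.** *A locally tabular logic $L$ has finitely many maximal clones. If $L$ is also decidable, then so is $\mathrm{COMP}(L)$.*

*Proof.* Let $C$ be a maximal clone, and let $C_2$ consist of its formulas in the variables $x,y$. The constructors that preserve $C_2$ form a clone containing $C$. This clone is proper, since its formulas in $x,y$ lie in $C_2$. Hence it equals $C$. So $C$ is determined by $C_2$, for which there are finitely many choices.

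To decide completeness, close $\{x,y\}$ under $B$ up to equivalence, and look for $x\wedge y$, $\neg x$ and $\Diamond x$. ∎

## 3 Results for Arbitrary Sets of Constructors

**Main results.**

**Theorem 2.** *Let $L$ be contained in KTB or in a transitive logic of infinite depth.*

1. *$\mathrm{COMP}(L)$ is undecidable, even for sets consisting of one constructor.*
2. *$L$ has exactly $2^{\aleph_0}$ maximal clones.*

The theorem is derived from Lemmas 4–8 at the end of this section. Together with Lemma 1, it gives two dichotomies.

**Corollary 3.**

1. *A transitive logic has finitely many maximal clones if its depth is finite, and $2^{\aleph_0}$ otherwise. For a decidable transitive logic $L$, the problem $\mathrm{COMP}(L)$ is decidable if and only if $L$ has finite depth.*
2. *For $L$ in the modal cube, $\mathrm{COMP}(L)$ is decidable if and only if $L$ contains the axiom 5.*

Completeness is a special case of containment. Theorem 2 therefore strengthens Raţă's undecidability theorem for S4 and extends it to K and the other logics listed. It is in contrast with the decidability of completeness for intuitionistic logic, of which S4 and Grz are modal companions.

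### Proofs of the main results

Counter machines are a standard source of undecidability in modal logic, notably through the work of Chagrov (see [3]). The difficulty specific to completeness is that the constructors must generate everything once the machine accepts, yet must be unable to forge a configuration otherwise.

The idea is easiest to see in the frame $(\mathbb N,>)$, with $p$ the set of odd numbers. A configuration is stored by overwriting an initial segment of $p$. A constructor that detects a wrong argument returns a finite set, and so loses the alternating tail of $p$. Finite and cofinite sets can be manipulated freely, but they never regain that tail. Only an accepting run gives access to $\neg p$.

**The construction.** A *box* is a formula $\beta(x,y)$ in which $y$ occurs only positively and for which $\beta(x,\top)$ is valid in K. The main example is $y\wedge\Box y$. Fix a box and put
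$$\sigma(y)=\beta\bigl(x,\;x\vee\beta(x,\neg x\vee y)\bigr),\qquad \mu_n=\sigma^n(\bot).$$
The variable $x$ is suppressed in this notation. Since $\sigma$ is monotone, $\mu_n\to\mu_{n+1}$ is valid in K.

Take variables $q,y_0,y_1,y_2$, and abbreviate $u_i=\sigma^2(y_i)$. For each state $s$ and $i\in\{1,2\}$, let
$$
\begin{aligned}
\mathit{code}_s(a,b,c)&=(b\wedge\neg a)\vee(\sigma^s(c)\wedge\neg c)\vee(x\wedge\neg\sigma^s(c)),\\
\mathit{is}_s&=(q\leftrightarrow \mathit{code}_s(u_0,u_1,u_2))\wedge(\sigma(u_0)\to u_1)\wedge(\sigma(u_1)\to u_2),\\
\mathit{test}_i^{0}&=u_i\to\sigma(u_{i-1}),\\
\mathit{test}_i^{+}&=\sigma^2(u_{i-1})\to u_i .
\end{aligned}
$$

For a machine $\mathcal M$, the set $B(\mathcal M)$ consists of the following constructors. It is finite if $\mathcal M$ is.

- **(B1)** $\boxtimes((x\oplus x')\wedge(y\oplus y'))\wedge\pm g$, for $g\in\{x\wedge y,\ \Diamond x\}$.
- **(B2)** $\bot$, $\ \sigma(y)$, $\ \pm(x\wedge\sigma(\bot))$ and $\ \pm(x\wedge\sigma^2(y)\wedge\neg\sigma(y))$.
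- **(B3)** $\mathit{code}_s(\mu_2,\mu_3,\mu_4)$, for each initial state $s$.
- **(B4)** For each instruction $(s,\tau_1,\tau_2,d_1,d_2,s')$,
$$\boxtimes(\mathit{is}_s\wedge \mathit{test}_1^{\tau_1}\wedge \mathit{test}_2^{\tau_2})\wedge \mathit{code}_{s'}\bigl(\sigma^2(u_0),\ \sigma^{2+d_1}(u_1),\ \sigma^{2+d_1+d_2}(u_2)\bigr).$$
- **(B5)** $\boxtimes \mathit{is}_s\wedge\pm(x\wedge\neg u_2)$, for each final state $s$.

A tuple $(s;t)=(s;t_0,t_1,t_2)$ with $2\le t_0<t_1<t_2$ *represents* the configuration $(s,\ t_1-t_0-1,\ t_2-t_1-1)$. If an instruction applies to this configuration, the result is represented by
$$(s';\ t_0+2,\ t_1+2+d_1,\ t_2+2+d_1+d_2).\tag{1}$$

**Lemma 4.** *If $\mathcal M$ accepts, then $B(\mathcal M)$ is complete for K, and hence for every logic.*

*Proof.* All $\mu_n$ are definable by (B2). We first show that every reachable configuration has a representation $(s;t)$ for which $\mathit{code}_s(\mu_{t_0},\mu_{t_1},\mu_{t_2})$ is definable.

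For initial configurations this is (B3). For the induction step, substitute the given code for $q$ and $\mu_{t_i-2}$ for $y_i$ in (B4). Then $u_i$ becomes $\mu_{t_i}$, so $\mathit{is}_s$ and the tests of the applicable instruction become valid. What remains is the code of (1).

Call a formula *two-sided* if both it and its negation are definable. By (B1), the two-sided formulas are closed under $\wedge$, $\neg$ and $\Diamond$. Apply the substitution above to (B5), for a reachable final configuration. This shows that $x\wedge\neg\mu_m$ is two-sided, where $m=t_2$. Now
$$x\equiv(x\wedge\mu_1)\vee\bigvee_{n=1}^{m-1}(x\wedge\mu_{n+1}\wedge\neg\mu_n)\vee(x\wedge\neg\mu_m),$$
and the other disjuncts are two-sided by (B2). Hence $x$ is two-sided. By renaming, so is every variable, and therefore every formula. ∎

For the converse, we isolate the properties of $(\mathbb N,>)$ that we need. Consider a modal algebra with elements $0=N_0<N_1<N_2<\cdots$. Call $\ell_n=N_{n+1}\setminus N_n$ the *$n$-th layer*, and call an element *bounded* if it lies below some $N_n$. The algebra is a *test algebra* for $\beta$ if it has an element $p$ for which the following conditions hold, where $Iu=\beta(p,u)$.

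- **(T1)** $\ell_n\le p$ for odd $n$, and $\ell_n\le\neg p$ for even $n$.
- **(T2)** $\boxtimes u$ is bounded for every $u\ne1$.
- **(T3)** $I$ is idempotent, each value of $I$ is bounded or equal to $1$, and $Iu=N_n$ whenever $N_n\le u\le\neg\ell_n$.
- **(T4)** $\beta(x,u)=Iu$ whenever $x\oplus p$ is bounded.
- **(T5)** Some Boolean subalgebra $D$ with $p\notin D$ contains all bounded elements and all values of $\Diamond$ and of $\beta$.

We call the values of $I$ *open*. Put $M_n=N_{2n}$ and
$$C(s;t)=(M_{t_1}\setminus M_{t_0})\vee(M_{t_2+s}\setminus M_{t_2})\vee(p\setminus M_{t_2+s}).$$
Read layer by layer, $C(s;t)$ is the sequence
$$0^{2t_0}\;1^{2(t_1-t_0)}\;0^{2(t_2-t_1)}\;1^{2s}\;0101\cdots.$$
All layers are nonzero, so $C(s;t)$ determines $(s;t)$.

The *live* elements are $p$ and all $C(s;t)$ for which $(s;t)$ represents a reachable configuration. A live element differs from $p$ by a bounded element, so it is not in $D$. Let $S$ consist of $D$ and the live elements. The complement of a live element is neither live nor in $D$, so it is not in $S$.

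**Lemma 5.** *Suppose that $\mathcal M$ does not accept. In every test algebra for $\beta$, the set $S$ is closed under $B(\mathcal M)$.*

*Proof.* Assign elements of $S$ to the variables. We use the same names for formulas and their values. By (T2), every value of $\boxtimes$ is bounded or equal to $1$, and so lies in $D$.

Consider (B1). If $x,y\in D$, the result is in $D$. If $x$ is live, then $x'\ne\neg x$, so the result is bounded by (T2). The same holds if $y$ is live.

The constructors (B2)–(B5) are Boolean combinations of $x$, values of $\beta$ and values of $\boxtimes$. If $x\in D$, their results are therefore in $D$. From now on let $x$ be live. By (T4), we have $\sigma(u)=I(x\vee I(\neg x\vee u))$.

Put $e=2$ if $x=p$, and $e=\bar t_2+\bar s$ if $x=C(\bar s;\bar t)$. Then
$$x\oplus p\le M_e,\qquad \sigma^2(0)=M_e,\qquad \sigma(M_n)=M_{n+1}\ \text{ for } n\ge e.\tag{2}$$
The first statement holds by definition. For the other two, (T3) shows that each application of $I$ in these expressions adds the next maximal block of layers on which $x$ is constant. The first four blocks make up $M_e$, and all later blocks are single layers.

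It follows from (2) that
$$\mathit{code}_s(M_{t_0},M_{t_1},M_{t_2})=C(s;t)\quad\text{ whenever } e\le t_0<t_1<t_2.\tag{3}$$
Moreover, $\sigma(1)=1$, and $\sigma$ maps bounded elements to bounded elements. Its values are open. For open $u$ we have $u\le\sigma(u)$, because $u\le v$ implies $u=Iu\le Iv$.

We can now deal with (B2) and (B3). The element $\sigma(y)$ lies in $D$, and $\sigma(0)$ is bounded. The element $\sigma^2(y)\setminus\sigma(y)$ is $0$ if $\sigma(y)=1$, and is bounded otherwise. So the results of (B2) are in $D$. The result of (B3) is $C(s;e,e+1,e+2)$, which is live.

For (B4) and (B5), we show that the arguments cannot be forged.

*Claim. If $\mathit{is}_s=1$ and $u_2\ne1$, then $u_i=M_{t_i}$ for $i=0,1,2$, where $t_0\ge e$ and $(s;t)$ represents a reachable configuration.*

*Proof of the claim.* The open element $u_2$ is bounded, and hence so is $u_3:=\sigma^s(u_2)$. We have
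$$M_e=\sigma^2(0)\le u_0,\qquad u_i\le\sigma(u_i)\le u_{i+1}\quad(i=0,1,2).$$
Since $q=\mathit{code}_s(u_0,u_1,u_2)$, we get $q\oplus p\le u_3$, so $q\notin D$. Also $q$ is disjoint from $u_0\ge\ell_1$, so $q\ne p$. Thus $q=C(r;t)$ for some $(r;t)$ that represents a reachable configuration.

Put $t_{-1}=0$, $t_3=t_2+r$ and $u_{-1}=0$. Let $q_i$ be $\neg q$ for even $i$ and $q$ for odd $i$. The two descriptions of $q$ give
$$u_i\setminus u_{i-1}\le q_i,\qquad M_{t_i}\setminus M_{t_{i-1}}\le q_i\qquad(0\le i\le3).$$
Let $0\le i\le2$, and assume inductively that $u_{i-1}=M_{t_{i-1}}$.

The layer $\ell_{2t_i}$ lies below $q_{i+1}=\neg q_i$ and is disjoint from $u_{i-1}$. It is therefore disjoint from $u_i$. By (T3),
$$u_i=Iu_i\le I(\neg\ell_{2t_i})=M_{t_i}.$$
In particular $e\le t_i$.

For the reverse inclusion, note that $(u_{i+1}\wedge M_{t_i})\setminus u_i$ lies below both $q_{i+1}$ and $q_i$. Hence $u_{i+1}\wedge M_{t_i}\le u_i$. If $M_n\le u_i$ and $e\le n<t_i$, then
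$$M_{n+1}=\sigma(M_n)\le\sigma(u_i)\le u_{i+1},$$
and so $M_{n+1}\le u_i$. Starting from $M_e\le u_i$, we obtain $M_{t_i}\le u_i$. This completes the induction.

By (3), we now have $q=C(s;t)$, and so $r=s$. The claim is proved.

Consider (B4) or (B5). If the argument of $\boxtimes$ is not $1$, the result is bounded. Suppose that it is $1$.

If $u_2=1$, the result of (B4) is a difference of two open elements, and the result of (B5) is $0$ or $1$. These lie in $D$.

If $u_2\neq 1$, the claim applies. This is impossible for (B5), since no final configuration is reachable. For (B4), the two tests say that the instruction applies to the configuration represented by $(s;t)$. By (2) and (3), the result is the live element belonging to (1). ∎

It remains to find test algebras. Chains with an alternating valuation are the classical witnesses against local tabularity (see [3]). An arbitrary transitive logic need not have such a chain among its frames, so we obtain the layers algebraically.

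**Lemma 6.** *Every transitive logic $L$ of infinite depth has an $L$-algebra that is a test algebra for $\beta(x,y)=y\wedge\Box y$.*

*Proof.* In every $L$-algebra, the map $Iu=u\wedge\Box u$ equals $\boxtimes$ and is idempotent. Its values, the open elements, are exactly the $u$ with $u\le\Box u$. They are closed under finite joins.

Fix $m$, and take points $w_0,\dots,w_m$ of the canonical model as in the definition of infinite depth. For $i<m$, the point $w_{i+1}$ is neither $w_i$ nor a successor of $w_i$. So there are formulas $\varphi,\psi$, both false at $w_{i+1}$, such that $\varphi$ and $\Box\psi$ are true at $w_i$. The open set $O_i=I(\varphi\vee\psi)$ then contains $w_i$ but not $w_{i+1}$. Define open definable sets by
$$N_0=0,\qquad N_{i+1}=N_i\vee O_i\vee I(N_i\vee\neg O_i)\quad(i<m),\qquad N_i=1\quad(i>m).$$

We have $w_i\notin N_i$ for $i\le m$, by induction. Indeed, $w_{i+1}$ has the successor $w_i\in O_i\setminus N_i$ and is not in $O_i$, so it lies in none of the three parts of $N_{i+1}$. In particular $N_m\ne1$.

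Writing $\ell_i=N_{i+1}\setminus N_i$, we also have
$$IN_i=I(\neg\ell_i)=N_i\quad\text{for all } i.\tag{4}$$
This is immediate for $i\ge m$. For $i<m$, only $I(\neg\ell_i)\le N_i$ needs proof. From $O_i\setminus N_i\le\ell_i$ we get $I(\neg\ell_i)\le I(N_i\vee\neg O_i)\le N_{i+1}$. Together with $I(\neg\ell_i)\le\neg\ell_i$, this gives the inequality. Let $p$ be the union of the finitely many nonempty odd layers.

Now take the product of these algebras over all $m$, with $p$ and the $N_i$ defined componentwise. In the product, (T1) and (4) hold, and no $N_i$ equals $1$. By Zorn's lemma, there is a filter that is maximal among the $\Box$-closed filters containing no $N_i$. We show that the quotient by this filter is a test algebra.

Conditions (T1) and (4) pass to the quotient, and still $N_i\ne1$. By (4), all layers are therefore nonzero. If $u\ne1$ is open, then the elements above $u$ form a $\Box$-closed filter larger than $\{1\}$. By maximality it contains some $N_i$, so $u$ is bounded. This gives (T2) and, with (4), also (T3). Condition (T4) is trivial.

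For (T5), let $D$ consist of the bounded elements and their complements. It contains every open element. By transitivity $\Box u$ is open, so $D$ contains all values of $\Diamond$. Finally, $p\notin D$ by (T1). ∎

For a symmetric role, the box recovers a direction from its first argument.

**Lemma 7.** *For some box, there is a KTB-algebra that is a test algebra.*

*Proof.* Let $W=(\mathbb N\times\mathbb Z_3)\cup\{a^+,b^+,a^-,b^-\}$, and call $\mathbb N\times\{k\}$ *column $k$*. Let $R$ be the least reflexive symmetric relation that joins

- any two points of the same column;
- $(i,k)$ and $(j,k+1)$ whenever $i\ge j$;
- $b^+$ to $a^+$ and to all points of columns 0 and 1;
- $b^-$ to $a^-$ and to all points of columns 0 and 2.

In the power set of $W$, put
$$N_n=\{(i,k)\mid i<n\},\qquad p=\{(i,k)\mid i\text{ odd}\}\cup\{a^+,b^+\}.$$
Then (T1) holds. So does (T2), because the graph has diameter 4.

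Consider the formulas
$$P=\Diamond\Diamond\Box x\wedge\neg\Diamond\Box x,\qquad Q=\Diamond\Diamond\Box\neg x\wedge\neg\Diamond\Box\neg x,$$
and put $E_0=P\wedge Q$, $\ E_1=P\wedge\neg Q$, $\ E_2=\neg P\wedge Q$ and $E=P\vee Q$. Define
$$\boxplus y=\bigwedge_{k\in\mathbb Z_3}\bigl(E_k\to\Box(E_{k+1}\to y)\bigr),$$
$$\beta(x,y)=\boxplus y\wedge\boxplus^2y\wedge\boxplus^3y\wedge\bigl(E\vee\Box^3(E\to y)\bigr).$$
This is a box.

Suppose that $x\oplus p$ is bounded. Every point other than $a^+,a^-$ is adjacent to a whole column, and every column meets both $x$ and $\neg x$. Hence $\Box x=\{a^+\}$ and $\Box\neg x=\{a^-\}$, and so $E_k$ is column $k$.

It follows that $(i,k)\in\beta(x,u)$ if and only if $N_{i+1}\subseteq u$. Each of the four remaining points reaches every column point in three steps, so it lies in $\beta(x,u)$ if and only if $u$ contains all columns. Thus $\beta(x,u)=W$ if $u$ contains all columns, and otherwise $\beta(x,u)$ is the largest $N_n$ contained in $u$. This gives (T3) and (T4).

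Let $D$ consist of the sets that are finite or cofinite in each column. It contains the bounded sets and does not contain $p$. In each column, the neighbours of any one point form an initial or a final segment. The same is true of unions of initial segments and of unions of final segments. So in each column, $\Diamond u$ is the union of an initial and a final segment, and hence $\Diamond u\in D$ for every $u$. Since $\beta$ is a Boolean combination of formulas that begin with $\Diamond$ or $\Box$, its values lie in $D$ as well. This is (T5). ∎

**Lemma 8.** *From a finite machine $\mathcal M$ one can compute a single constructor $f$ with the following properties. Every member of $B(\mathcal M)$ is definable from $f$ in K. In every test algebra, $S$ is closed under $f$ if it is closed under $B(\mathcal M)$.*

*Proof.* Let $B(\mathcal M)=\{f_1,\dots,f_m\}$, and note that $m\ge4$. With fresh variables $z_1,\dots,z_m$, put
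$$g_0=\boxtimes\bigwedge_j\neg z_j,\qquad g_i=\boxtimes\Bigl(z_i\wedge\bigwedge_{j\ne i}\neg z_j\Bigr),\qquad f=g_0\vee\bigvee_{i=1}^m(g_i\wedge f_i).$$

Substituting $x$ for all $z_j$ yields $\boxtimes\neg x$. Next substitute $x$ for $z_1,z_2$, and $\boxtimes\neg x$ for the other $z_j$. Each $g_i$ with $i\geq1$ becomes unsatisfiable, and so does $g_0\equiv\boxtimes(\neg x\wedge\neg\boxtimes\neg x)$. Hence $\bot$ is definable. Substituting $\bot$ for all $z_j$ yields $\top$. With both constants we can select each $f_i$.

In a test algebra, the values of $g_0,\dots,g_m$ are pairwise disjoint. If one of them is $1$, the value of $f$ is $1$ or the value of some $f_i$. Otherwise it is bounded by (T2). ∎

*Proof of Theorem 2.* By Lemma 6 or Lemma 7, we can fix a box and an $L$-algebra that is a test algebra for it. No set of constructors that preserves $S$ can define negation in $L$. Indeed, if every variable is given the value $p$, all formulas built from these constructors take values in $S$, whereas $\neg p\notin S$.

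(1) By Lemmas 4, 5 and 8, the set $\{f\}$ is complete for $L$ if and only if $\mathcal M$ accepts.

(2) For a set $X$ of positive integers, let $\mathcal M_X$ be the machine without instructions whose initial states are the members of $X$ and whose final states are all other positive integers. It does not accept. By Lemma 5, $B(\mathcal M_X)$ lies in some maximal clone $C_X$.

If $s\in X\setminus Y$, then $B(\mathcal M_X)\cup B(\mathcal M_Y)$ contains all constructors of the machine whose only state $s$ is both initial and final. This union is complete by Lemma 4, so $C_X\ne C_Y$. Hence there are at least $2^{\aleph_0}$ maximal clones. There cannot be more, since the set of formulas is countable. ∎

## 4 Results in the Presence of All Boolean Operators

The incomplete sets of Section 3 lack negation. We now assume that $\wedge$ and $\neg$ are given, so that only the quantifier is in question.

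We also take axioms into account. As Meier and Schneider observed [9], a TBox with fresh symbols can simulate operators that the concept language lacks. Say that $B$ *defines $\exists R$ with axioms* if there is a TBox $\mathcal T$ built from $B$-formulas, over atomic concepts $A$, $X$ and possibly others, such that

- every interpretation of $R$ and $A$ extends, on the same domain, to a model of $\mathcal T$, and
- every model of $\mathcal T$ satisfies $X\equiv\exists R.A$.

A set that is complete for K has this property, by a single definition.

**Main results.**

**Theorem 9.**

1. *Given a constructor $f$, it is undecidable whether $\{\wedge,\neg,f\}$ is complete for K. It is also undecidable whether this set defines $\exists R$ with axioms.*
2. *For finite sets $B\supseteq\{\wedge,\neg\}$, completeness for Grz is decidable.*

Part (1) follows from Lemma 10, and part (2) from Lemmas 11 and 1. Part (2) shows that sub-Boolean fragments are essential to Theorem 2. For Grz, the problem is undecidable in general, but decidable once the Boolean operators are given.

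### Proofs of the main results

The next proof adapts an idea from Kari's work on reversible cellular automata [5]: hidden information is passed along a correct tiling and is revealed only at an error. Labelling points by their distance to dead ends is a standard device in modal logic (see [3]).

**Lemma 10.** *From a finite set of tiles one can compute a constructor $f$ with the following properties. If there is no tiling of $\mathbb N^2$, then $\{\wedge,\neg,f\}$ is complete for K. If there is one, then this set does not define $\exists R$ with axioms.*

*Proof.* A *label* is a pair of a tile and a *colour* in $\mathbb Z_2^2$. Number the labels $1,\dots,k$, and put
$$\mathit{lab}_j=\Diamond(\Box^{j+1}\bot\wedge\Diamond^j\top),\qquad \mathit{tall}=\Diamond^{k+1}\top,$$
$$\blacklozenge\varphi=\Diamond(\mathit{tall}\wedge\varphi),\qquad \blacksquare\varphi=\neg\blacklozenge\neg\varphi,\qquad \delta\varphi=\Diamond(\varphi\wedge\Box\bot).$$
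Let $\mathit{col}_c$ be the disjunction of the $\mathit{lab}_j$ of colour $c$. Define
$$\blacklozenge_h\varphi=\bigvee_c\bigl(\mathit{col}_c\wedge\blacklozenge(\mathit{col}_{c+(1,0)}\wedge\varphi)\bigr),$$
and define $\blacklozenge_v$ in the same way with $(0,1)$. Let $\gamma(y)$ be the conjunction of

- a formula saying that exactly one $\mathit{lab}_j$ holds;
- $\blacklozenge_h\top\wedge\blacklozenge_v\top$;
- $\neg(\mathit{lab}_i\wedge\blacklozenge_h\mathit{lab}_j)$ whenever the tiles of $i$ and $j$ do not match horizontally, and likewise for $\blacklozenge_v$;
- $\blacklozenge_h\blacklozenge_v\,y\to\neg\blacklozenge_v\blacklozenge_h\neg y$.

Put
$$\mathit{ok}(x,y)=\gamma(y)\wedge(\delta x\to\blacksquare\delta x)\wedge(\neg\delta x\to\blacksquare\neg\delta x),$$
and consider the six constructors
$$
\begin{aligned}
f_1&=\Box\bot, & f_4(x)&=\neg \mathit{tall}\wedge\delta x,\\
f_2&=\Diamond\Box\bot, & f_5(x,y)&=\mathit{tall}\wedge\neg \mathit{ok}(x,y)\wedge\delta x,\\
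f_3(x)&=\Diamond(x\wedge\neg\Box\bot),\qquad & f_6(x,y)&=\mathit{tall}\wedge\neg \mathit{ok}(x,y)\wedge\neg\delta x .
\end{aligned}
$$
Let $f=\bigvee_i(z_i\wedge f_i)$ with fresh variables $z_i$. Each $f_i$ is definable from $\{\wedge,\neg,f\}$.

*Suppose that there is a tiling.* Take the domain $\mathbb N^2\cup\{e_0,\dots,e_k,d,d'\}$, with edges $e_j\to e_{j-1}$ for $j\geq1$. Join $(m,n)$ to $(m+1,n)$, to $(m,n+1)$ and to $e_j$, where the label $j$ consists of the tile at $(m,n)$ and the colour $(m,n)\bmod 2$. The relation $R_1$ also joins every grid point to $d$. The relation $R_2$ instead joins every grid point to $d'$.

For both relations, the tall points are exactly the grid points, and $\mathit{ok}(x,y)$ holds at all of them under every valuation. So $f_5$ and $f_6$ are always empty. The operations $f_1,\dots,f_4$ do not depend on which relation is used either. Hence every $\{\wedge,\neg,f\}$-formula has the same extension over $R_1$ and $R_2$.

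Suppose that a TBox defines $\exists R$. Extend $R_1$ and $A=\{d\}$ to a model of it. The same valuation is a model over $R_2$. But $X$ must be $\mathbb N^2$ in the first model and empty in the second, a contradiction.

*Suppose that there is no tiling.* We first show that there are a number $n$ and a finite set $\Psi$ of variable-free formulas such that
$$\bigvee_{i\le n}\ \bigvee_{\psi\in\Psi}\blacklozenge^i\neg\gamma(\psi)\quad\text{is valid in K.}\tag{5}$$
Otherwise the set of all $\blacksquare^i\gamma(\psi)$ with $\psi$ variable-free is consistent. It then holds at a point $w$ of the canonical model of K for the variable-free language.

Consider the points reached from $w$ by steps into tall points. Each of them has one label, an $h$-successor and a $v$-successor, and the tiles match along these steps. From any such point, an $hv$-path and a $vh$-path end in points that satisfy the same variable-free formulas. In this canonical model, the two end points are therefore equal. So we can map $\mathbb N^2$ into the model, first along the two axes and then square by square. This yields a tiling, a contradiction. Hence (5) holds.

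Every variable-free formula $\psi$ is definable, by induction on $\psi$. Indeed, $\Diamond\psi\equiv f_3(\psi)\vee\delta\psi$, and $\delta\psi$ is equivalent to $f_2$ or to $\bot$. So the following formulas are definable:
$$Y_0=\bigvee_{\psi\in\Psi}f_5(x,\psi),\qquad Z=\bigvee_{\psi\in\Psi}f_6(x,\psi),\qquad Y_{i+1}=Y_0\vee\bigl(\mathit{tall}\wedge\neg Z\wedge f_3(Y_i)\bigr).$$

Call a tall point *faulty* if $\mathit{ok}(x,\psi)$ fails there for some $\psi\in\Psi$. A faulty point satisfies $Y_0$ if it satisfies $\delta x$, and it satisfies $Z$ otherwise. Every other tall point agrees on $\delta x$ with all its tall successors. By induction, each $Y_i$ therefore implies $\mathit{tall}\wedge\delta x$.

Conversely, let $w$ satisfy $\mathit{tall}\wedge\delta x$. By (5), a shortest path of tall points from $w$ to a faulty point has length at most $n$. All points on it satisfy $\delta x$, and hence $\neg Z$. The last one satisfies $Y_0$. So $w$ satisfies $Y_n$.

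Thus $Y_n\equiv \mathit{tall}\wedge\delta x$, and $\Diamond x\equiv f_3(x)\vee f_4(x)\vee Y_n$ is definable. ∎

Let $\mathrm{Grz}_3$ be the logic of the finite partial orders whose chains have at most three points. It is decidable and has finite depth.

**Lemma 11.** *A set $B\supseteq\{\wedge,\neg\}$ is complete for Grz if and only if it is complete for $\mathrm{Grz}_3$.*

*Proof.* The forward direction is trivial. For the converse, let $t(x)$ be a $B$-formula equivalent to $\Diamond x$ in $\mathrm{Grz}_3$. Replacing $t$ by $x\vee t$, we may assume that $U\subseteq t(U)$ always holds. We work in an arbitrary finite partial order. The sets $t(U)$ and $\Diamond U$ agree at every point that is bisimilar, with respect to $U$, to a point of a model of depth at most 3.

Call a set *low* if it contains no maximal point of the order. Given $U$, put $V=t(U)\cap t(\neg U)$ and $F=\Diamond U\cap\Diamond\neg U$. A point outside $F$ is bisimilar to a one-point model. Hence $V\subseteq F$, and $V$ is low. A maximal point of $F$ is bisimilar to the root of a model of depth 2, so it lies in $V$. Therefore $\Diamond V=F$ and $\Diamond U=U\cup\Diamond V$. It thus suffices to define $\Diamond$ on low sets.

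Let $V$ be low. The *rank* of a point is the largest number of changes between $V$ and $\neg V$ along a chain starting there. The *height* of $V$ is the largest rank. The rank function is a bounded morphism into $(\mathbb N,\ge)$, and $V$ is the preimage of the odd numbers.

Hence $t(V)$ is the preimage of a fixed set $T\subseteq\mathbb N$, namely the value of $t$ on the odd numbers. The set $T$ contains $2$ and all odd numbers, but not $0$. In $(\mathbb N,\ge)$, every value of $\Diamond$ is empty or cofinite. So $T$ contains either finitely many even numbers or all but finitely many.

The set $V'=t(V)\setminus V$ is low and satisfies $\Diamond V=V\cup\Diamond V'$. If $V\ne\emptyset$, then $V'$ has smaller height than $V$, because it is a union of ranks that omits ranks 0 and 1. For every $r$, iterating this step $r$ times gives a $B$-formula that defines $\Diamond$ on low sets of height at most $r$.

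If $T$ contains finitely many even numbers, the height of $V'$ has a bound that depends only on $T$, and we use $\Diamond V=V\cup\Diamond V'$. Otherwise the height of the low set $t(V)$ has such a bound, and we use $\Diamond V=\Diamond t(V)$. ∎

## 5 Conclusion

Post's completeness criterion has no effective counterpart for $\mathcal{ALC}$. In the modal cube and among the decidable transitive logics, only two cases occur:

- the logic is locally tabular, has finitely many maximal clones, and has a decidable completeness problem; or
- it has continuum many maximal clones, and completeness is undecidable even for one constructor.

For $\mathcal{ALC}$ itself, neither the Boolean operators nor the use of axioms restores decidability.

We have not shown that completeness is undecidable for every logic that fails to be locally tabular. The logic of one functional role, for example, is not covered. We also leave open the case of S4 with all Boolean operators given, and the case of constructors of small fixed quantifier depth.
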